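# The Time–Memory Trade-off of Point-Based Value Iteration for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search value iteration (HSVI) tightens bounds on a POMDP value function by local updates, and prunes the bounds to save memory. We determine how far any choice of updates and pruning can go, starting from the usual initial bounds. Suppose reachable beliefs have at most $d+1$ nonzero entries, and let $h=\ln(|\mathcal A||\mathcal O|)/\ln(1/\gamma)$, so that HSVI's guarantee is $\epsilon^{-h+o(1)}$ updates. For all $d,|\mathcal A|,|\mathcal O|\ge2$, $\gamma\in[1/2,1)$ and $\eta>0$, we construct one finite POMDP on which reaching any sufficiently small precision $\epsilon$, with $U$ updates and at most $M$ stored elements, requires
$$U\cdot M^{2h/d}\ \ge\ \epsilon^{-h+\eta}.$$
A simple schedule matches this bound. Together these give the exact worst-case exponent of $1/\epsilon$ for every polynomial memory budget. We also obtain the exact exponents for sawtooth upper bounds and for lower bounds alone.

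## 1 INTRODUCTION

Point-based planners for partially observable Markov decision processes (POMDPs) store a set of vectors as a lower bound on the optimal value function. Many also store a set of belief/value points as an upper bound. Each update adds an element, and pruning removes elements. A planner that is short of memory could also discard useful elements and recompute them later. We ask how many extra updates this must cost.

HSVI [Smith and Simmons, 2004] is a natural place to ask. It combines depth-first search, which needs little memory, with convex bounds, which let stored results be reused at nearby beliefs. Its convergence guarantee counts the nodes of the search tree:
$$u_{\max}=t_{\max}\frac{(|\mathcal A||\mathcal O|)^{t_{\max}+1}-1}{|\mathcal A||\mathcal O|-1},\qquad t_{\max}=\log_\gamma\epsilon+O(1).$$
This count gives no credit for reuse, so one might hope to improve it with better heuristics and a well-managed cache.

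We find the exact worst-case extent of that improvement, measured by the exponent of $1/\epsilon$. One strategy is to compute a coarse approximation of the value function, freeze it, and search the tree exhaustively above it. We prove that no schedule of local updates and deletions has a better exponent, provided $\gamma\ge1/2$, there are at least two actions and two observations, and beliefs may have three nonzero entries. The schedule may know the optimal value function and may update at unreachable beliefs. In particular, the exponent of $u_{\max}$ cannot be lowered when memory is $\epsilon^{-o(1)}$.

The result also measures the benefit of the linear programs in HSVI's upper bound. The cheaper sawtooth bound used by its successors needs essentially the square of the memory to save the same number of tree levels.

Our complexity bounds concern algorithms built from local updates, as defined in section 3. They are not lower bounds for arbitrary computation.

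## 2 POMDP BACKGROUND

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations. Action $a$ in state $s$ earns $R(s,a)$, leads to $s'$ with probability $T(s,a,s')$, and then produces $o$ with probability $O(s',a,o)$. The discount is $\gamma$ and the initial belief is $b_0$. We write $\tau(b,a,o)$ for the belief that follows $b$, and set
$$Q^V(b,a)=\sum_sb(s)R(s,a)+\gamma\sum_o\Pr(o\mid b,a)V(\tau(b,a,o)),\qquad HV(b)=\max_aQ^V(b,a).$$
The optimal value function $V^*$ is convex. On any set of beliefs closed under $\tau$, it is the only bounded solution of $V=HV$.

The POMDP has *hidden dimension at most $d$* if every belief reachable from $b_0$ has at most $d+1$ nonzero entries. This is always true for $d=|\mathcal S|-1$, and $d$ is much smaller when part of the state is known.

Throughout, $|x|$ denotes the maximum norm of a vector. A set is *$\rho$-separated* if distinct members are at distance at least $\rho$ in this norm.

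## 3 VALUE ITERATION WITH LIMITED MEMORY

### 3.1 REPRESENTATIONS

The lower bound is $\underline V(b)=\max_\alpha\alpha\cdot b$, taken over the stored vectors. The upper bound $\bar V$ is obtained from stored points $(b_i,v_i)$ in one of two ways.

The *hull* bound, used by HSVI, is the least value of $\sum_iw_iv_i$ over convex combinations $b=\sum_iw_ib_i$.

The *sawtooth* bound [Hauskrecht, 2000] combines only one stored point with the corners of the belief simplex. If $v(s)$ is the least stored value at corner $s$, then
$$\bar V(b)=\min_i\Big[c_iv_i+\sum_s\big(b(s)-c_ib_i(s)\big)v(s)\Big],\qquad c_i=\min_{s:\,b_i(s)>0}\frac{b(s)}{b_i(s)}.$$

### 3.2 INITIALIZATION

Initially there is one point at each corner, with any value that is at least $V^*$ there. There are also between one and $|\mathcal A|$ vectors. Each is componentwise at most the value vector of a *blind* policy, which repeats one action forever. This covers the initializations of HSVI and of HSVI2 [Smith and Simmons, 2005].

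### 3.3 LOCAL UPDATES AND PRUNING

A *run* is any finite sequence of the following operations.

1. **Upper update.** Store a point $(b,v)$, where $b$ is any belief and $v\ge H\bar V(b)$.
2. **Lower update.** Choose an action $a$ and a stored vector $\alpha_o$ for each $o$. Store any vector $\alpha'$ satisfying
$$\alpha'(s)\le R(s,a)+\gamma\sum_{o,s'}T(s,a,s')O(s',a,o)\alpha_o(s')\quad\text{for all }s.$$
3. **Pruning.** Delete any element other than an initial corner point or the only remaining vector.

By convexity of $V^*$ and monotonicity of $H$, the inequalities $\underline V\le V^*\le\bar V$ hold throughout a run.

We write $U$ for the number of updates and $M$ for the largest number of elements stored at once. Deciding which operation to perform is free. The model therefore includes every exploration heuristic and every pruning rule, with either synchronous or asynchronous backups.

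## 4 THEORETICAL RESULTS

Fig. 1 lists three cases. Each has a goal, an interpolation order $p$ and a branching alphabet $\Lambda$. In each case we put
$$h=\frac{\ln|\Lambda|}{\ln(1/\gamma)}.$$
HSVI's stopping condition, $\bar V(b_0)-\underline V(b_0)\le\epsilon$, implies the goals for both of its bounds.

| Case | Goal | $p$ | $\Lambda$ |
|---|---|---|---|
| Hull | $\bar V(b_0)\le V^*(b_0)+\epsilon$ | 2 | $\mathcal A\times\mathcal O$ |
| Sawtooth | $\bar V(b_0)\le V^*(b_0)+\epsilon$ | 1 | $\mathcal A\times\mathcal O$ |
| Vectors | $\underline V(b_0)\ge V^*(b_0)-\epsilon$ | 2 | $\mathcal O$ |

Figure 1: The three cases.

**Theorem 1.** *Fix a case, integers $d,|\mathcal A|,|\mathcal O|\ge2$, a discount $\gamma\in[1/2,1)$ and $\eta>0$. There is a finite POMDP with these parameters, hidden dimension at most $d$ and rewards in $[-1,1]$ that has the following property. For all sufficiently small $\epsilon$, every run that reaches the goal satisfies*
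$$U\cdot M^{ph/d}\ge\epsilon^{-h+\eta}.$$

The number of states depends on $\eta$, but the POMDP does not depend on $\epsilon$ or $M$.

**Theorem 2.** *Fix a case and a POMDP of hidden dimension at most $d$. For every $0<\epsilon\le\delta\le1$, some run from HSVI's initial bounds reaches the goal with*
$$M=O\big(\delta^{-d/p}+\log(2/\epsilon)\big),\qquad U=O\big(\delta^{-d/p}\log(2/\delta)+(\delta/\epsilon)^h\big),$$
*provided $|\Lambda|\ge2$. The constants depend only on the POMDP and $d$. In the hull and sawtooth cases, the run also achieves $\bar V(b_0)-\underline V(b_0)\le\epsilon$.*

**Corollary 3.** *Fix a case and parameters as in Theorem 1, and allow memory $O(\epsilon^{-\mu})$, where $\mu>0$. The supremum, over POMDPs, of the exponent of $1/\epsilon$ in the least sufficient number of updates is exactly*
$$\max\Big\{h\Big(1-\frac{p\mu}{d}\Big),\ \frac{hd}{d+ph}\Big\}.$$

*Proof.* Substituting $M=O(\epsilon^{-\mu})$ in Theorem 1 gives the first term as a lower bound. Substituting $M\le U+|\mathcal S|+|\mathcal A|$ gives the second. For the converse, let $\mu^*=hd/(d+ph)$ and apply Theorem 2 with $\delta=\epsilon^{p\min(\mu,\mu^*)/d}$. ∎

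Fig. 2 evaluates these exponents at the discount used in HSVI's benchmarks.

| Memory | Hull | Sawtooth | Vectors |
|---|---|---|---|
| $O(\log(1/\epsilon))$ | 27.0 | 27.0 | 13.5 |
| $O(\epsilon^{-1/2})$ | 13.5 | 20.3 | 6.8 |
| $O(\epsilon^{-1})$ | 0.96 | 13.5 | 0.93 |
| unlimited | 0.96 | 1.86 | 0.93 |

Figure 2: Optimal worst-case exponents for $\gamma=0.95$ and $d=|\mathcal A|=|\mathcal O|=2$.

Section 5 constructs the hard problem. Sections 6 and 7 prove the two theorems.

## 5 THE *DRIFTQUIZ* PROBLEM

The construction has three features:

- The value function is strongly convex, so a stored element is accurate only in a small neighborhood.
- All actions outside a small gadget are tied, so the upper bound cannot ignore any of them.
- The descendants of any well-separated set of beliefs spread out almost as fast as the tree branches.

### 5.1 STATES AND DYNAMICS

The parameters are integers $m\ge1$ and $q\ge2d+1$, and a vector $u_j\in[1,2]^d$ for each $j\in J=\Lambda^m$. Put $B=|J|$.

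Identify distributions on $\{0,\dots,d\}$ with points of $\Delta=\{x\in\mathbb R^d:x\ge0,\ \sum_ix_i\le1\}$. Define
$$f_j(x)=\frac{x+u_j}{q},\qquad \mathcal C=\Delta\cap[1/q,3/q]^d.$$
Each $f_j$ is affine and maps $\Delta$ into $\mathcal C$. It is therefore the action of a stochastic matrix.

Most states are grouped into *blocks* of $d+1$ states, indexed by a hidden value in $\{0,\dots,d\}$. There are *test blocks* $Z_1,\dots,Z_d$, and one *word block* for every word over $\Lambda$ of length at most $m$. We call the block of the empty word $Z_{d+1}$. A belief supported on block $Z$ is written $(Z,x)$ with $x\in\Delta$. The initial belief is $(Z_1,x_0)$, where $x_0=(1/q,\dots,1/q)$.

There are also three *quiz states* $s_\circ,s_+,s_-$ and an absorbing terminal state. Give each action a sign $\sigma=\pm1$, using both signs. Rewards are zero and the hidden value is unchanged, except as stated below.

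- **Test block $Z_i$.** With probability $1/2$, move to $Z_{i+1}$. With probability $1/4$, move to $s_\circ$. With probability $1/4$, move to $s_+$ if the hidden value is $i$ and to $s_-$ otherwise.
- **Word of length less than $m$.** Under action $a$, draw $o$ uniformly from $\mathcal O$. Append the letter $(a,o)$ to the word, or the letter $o$ in the vector case.
- **Word $j$ of length $m$.** Move to $Z_1$ and apply the stochastic matrix $f_j$ to the hidden value. The expected reward is $r_j(x)$, defined below.
- **Quiz.** An action of sign $\sigma$ earns $-1/4$ in $s_\circ$, $\sigma$ in $s_+$, and $-\sigma$ in $s_-$. With probability $1-1/(2\gamma)$, move to the terminal state. Otherwise $s_+$ and $s_-$ stay where they are, while $s_\circ$ stays or moves to $s_{-\sigma}$ with equal probability.

The observation is determined by the state entered. The block of a nonempty word emits the observation in its last letter. Quiz states emit a fixed observation $o_1$, and all remaining states emit a fixed $o_0\ne o_1$.

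Thus the beliefs supported on one block, on the quiz, or on the terminal state form a set closed under $\tau$. Since $d\ge2$, the hidden dimension is at most $d$. On this set, no observation probability depends on the hidden value.

A *round* from $Z_1$ back to $Z_1$ takes $n=d+m+1$ steps. Put $\gamma_Z=\gamma/2$ for test blocks and $\gamma_Z=\gamma$ for word blocks. The product of these factors over a round is $\beta=2^{-d}\gamma^n$. Finally, define
$$g(x)=\frac{1}{1-\beta q^{-2}}\sum_{i=1}^d2\Big(\frac\gamma2\Big)^i\Big(x_i-\frac12\Big)^2,\qquad r_j(x)=\gamma\big(q^{-2}g(x)-g(f_j(x))\big).$$
The quadratic terms in $r_j$ cancel. So $r_j$ is affine, and its values at the vertices of $\Delta$ define the state rewards. These lie in $[-1,1]$ because $0\le g\le1$ on $\Delta$.

### 5.2 THE VALUE FUNCTION

**Lemma 4.** *At every belief $(Z,x)$, all actions are optimal, and every blind policy falls short of $V^*$ by at least $\beta\gamma/q^2$. There is $\kappa_0>0$ such that $V^*(Z,x)-\kappa_0\|x\|_2^2$ is a convex quadratic on every block.*

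*Proof.* For a quiz belief $b$, put $c=b(s_\circ)$ and $z=b(s_+)-b(s_-)$. We claim that its value is
$$W(c,z)=\max_{-1\le y\le1}(2yz-y^2c).$$
An action of sign $\sigma$ earns $\sigma z-c/4$. With discounted probability $1/2$ it leads to $(c',z')=(c/2,\,z-\sigma c/2)$. For $y=(\sigma+y')/2$,
$$2yz-y^2c=\sigma z-\frac c4+\frac12\big(2y'z'-y'^2c'\big).$$
Maximizing over $\sigma=\pm1$ and $y'\in[-1,1]$ shows that $W$ satisfies the Bellman equation, which proves the claim. Taking $y=y'=\sigma$ shows that a blind policy of sign $\sigma$ has value $2\sigma z-c$.

A quiz entered from $(Z_i,x)$ has $c=1/2$ and $z=x_i-1/2$. Its value is therefore $2(x_i-1/2)^2$.

Now assign the value $\gamma^{m-i+1}q^{-2}g(x)$ to each word block of length $i$. On the test blocks, set
$$V(Z_i,x)=\frac\gamma2\Big[2\big(x_i-\tfrac12\big)^2+V(Z_{i+1},x)\Big].$$
Unrolling gives $V(Z_1,x)=(1-\beta q^{-2})g(x)+\beta q^{-2}g(x)=g(x)$. At a word $j$ of length $m$ we have $r_j(x)+\gamma g(f_j(x))=\gamma q^{-2}g(x)$. Hence the Bellman equation holds on every block, with equality for every action, and $V=V^*$. Each of these finitely many quadratics has a positive definite Hessian, which gives $\kappa_0$.

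From any block, a blind policy next arrives in $Z_1$ with discounted probability at least $\beta$, and it does so at some $x\in\mathcal C$. It then enters the quiz with discounted probability $\gamma/2$. There it loses either $2x_1^2$ or $2(1-x_1)^2$, and both are at least $2/q^2$. ∎

### 5.3 CHOOSING THE TRANSLATIONS

For $\xi\in\mathbb Z^d$, define
$$\phi(\xi)=\frac1B\sum_{j\in J}e^{2\pi\mathrm i\,\xi\cdot u_j},\qquad\Phi_\ell(\xi)=\prod_{i=0}^{\ell-1}|\phi(q^i\xi)|^2 .$$
Let $c_d=\sum_{\xi\ne0}|\xi|^{-d-1}$, which is finite and at least 1.

**Lemma 5.** *For any integer $k$ with $1\le k<q$, the $u_j$ can be chosen so that, for all $\ell\ge1$ and $\xi\ne0$,*
$$\Phi_\ell(\xi)\le c_d\,|\xi|^{(d+1)/k}(2k/B)^\ell .$$

*Proof.* Choose the $u_j$ independently and uniformly from $[1,2]^d$. For $\xi\ne0$, the numbers $\xi\cdot u_j$ are then independent and uniform modulo 1.

Expand $\Phi_\ell(\xi)^k$ as an average of $B^{2k\ell}$ terms. A term selects two $k$-tuples from $J$ for each $i$. It equals
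$$\exp\Big(2\pi\mathrm i\sum_j\Big(\sum_iq^ia_{ij}\Big)\xi\cdot u_j\Big),$$
where $a_{ij}$ is the multiplicity of $j$ in the first tuple minus its multiplicity in the second.

The expectation of the term is zero unless $\sum_iq^ia_{ij}=0$ for every $j$. Since $|a_{ij}|\le k<q$, this forces all $a_{ij}=0$. Each second tuple must then be a rearrangement of the first. Therefore
$$E\,\Phi_\ell(\xi)^k\le(k!/B^k)^\ell\le(k/B)^{k\ell}.$$
It follows that
$$\sum_{\ell\ge1}\sum_{\xi\ne0}2^{-\ell}|\xi|^{-d-1}(B/k)^{k\ell}\,\Phi_\ell(\xi)^k$$
has expectation at most $c_d$. Fix a choice for which the sum is at most $c_d$. Bound each term by $c_d$ and take $k$th roots. ∎

Fix such a choice. For $w\in J^\ell$, write $f_w=f_{w_\ell}\circ\dots\circ f_{w_1}$.

**Lemma 6 (spreading).** *Let $0<\rho\le q^{-\ell}/16$. Let $X\subset\Delta$ be nonempty and $\rho$-separated, with $|X|B^\ell\le\rho^{-d}$. If $\Omega$ contains at least half of $X\times J^\ell$, then $\{f_w(x):(x,w)\in\Omega\}$ has a $2\rho$-separated subset of size at least*
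$$c'_d\,|X|\Big(\frac{B}{2kq^d}\Big)^\ell\rho^{(d+1)/k},$$
*where $c'_d>0$ depends only on $d$.*

*Proof.* Draw $(x,w)$ and $(x',w')$ independently and uniformly from $X\times J^\ell$. Let $P$ be the probability that $|f_w(x)-f_{w'}(x')|\le4\rho$.

Take a maximal $2\rho$-separated subset of the given set, and let $N$ be its size. Assign each pair in $\Omega$ to a member within $2\rho$ of its image. Two pairs assigned to the same member have images within $4\rho$. By Cauchy–Schwarz, $P\ge1/(4N)$. It remains to bound $P$ from above.

Put $L=\lfloor1/(8\rho q^\ell)\rfloor$, so that $1/(16\rho q^\ell)\le L\le1/\rho$. We use the Fejér kernel
$$F(y)=\prod_{i=1}^d\frac1L\Big(\frac{\sin\pi Ly_i}{\sin\pi y_i}\Big)^2=\sum_{|\xi|<L}\hat F(\xi)e^{2\pi\mathrm i\,\xi\cdot y}.$$
Here $\hat F\ge0$ and $\hat F(0)=1$. Also $F(y)\ge(L/3)^d$ whenever $|y|\le1/(2L)$.

Let $Y=q^\ell f_w(x)=x+\sum_{i=1}^\ell q^{i-1}u_{w_i}$, and define $Y'$ likewise. Then
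$$(L/3)^dP\le E\,F(Y-Y')=\sum_\xi\hat F(\xi)\,\big|E\,e^{2\pi\mathrm i\,\xi\cdot x}\big|^2\,\Phi_\ell(\xi)\le1+\Theta\,E\,F(x-x'),$$
where Lemma 5 allows $\Theta=c_d\,\rho^{-(d+1)/k}(2k/B)^\ell$.

To bound the last expectation, cut $[-1,1]^d$ into cubes of side $1/L$. At distance $a$ from the nearest integer, a one-dimensional factor of $F$ is at most $\min\{L,1/(4La^2)\}$. Hence the suprema of $F$ over the cubes sum to at most $(6L)^d$. For fixed $x$, each cube contains at most $(2/(L\rho))^d$ of the differences $x-x'$. Thus $E\,F(x-x')\le(12/\rho)^d/|X|$, and
$$P\le(48q^\ell)^d\Big(\rho^d+\frac{12^d\,\Theta}{|X|}\Big).$$
By hypothesis, $\rho^d\le B^{-\ell}/|X|\le\Theta/|X|$. Combining this with $N\ge1/(4P)$ proves the lemma. ∎

## 6 THE COST OF PRUNING

This section proves Theorem 1. We regard stored elements as tokens placed on beliefs. We then show that any part of a run that produces a batch of accurate, well-separated tokens must contain many smaller parts, each producing a batch that is somewhat less accurate.

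### 6.1 TOKENS

Let $\operatorname{gap}$ denote $\bar V-V^*$ in the hull and sawtooth cases, and $V^*-\underline V$ in the vector case.

Call $x\in\Delta$ *central* if it is within $1/(2q)$ of $\mathcal C$. Central points are at distance at least $1/(2q)$ from every vertex of $\Delta$.

A *token* $t$ has a block, a position $x(t)\in\Delta$ and an error $e(t)\ge0$.

- In the hull and sawtooth cases, a stored point $((Z,x),v)$ gives a token on $Z$ with position $x$ and error $v-V^*(Z,x)$. Points whose beliefs are not supported on a block give no token.
- In the vector case, a vector $\alpha$ created by an update gives one token on each block $Z$. Its position minimizes $V^*(Z,x)-\alpha\cdot(Z,x)$ over $\Delta$, and its error is that minimum. An initial vector gives a token at position $0$ on each block.

Finally, we reset the error of every non-central token to zero. All initial tokens are non-central. An update creates at most one token on each block.

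**Lemma 7.** *There is $\kappa\in(0,1]$, depending only on the POMDP, with the following property. At any time, for any block $Z$ and central $y$, some stored token $t$ on $Z$ satisfies*
$$e(t)+\kappa|y-x(t)|^p\le\operatorname{gap}(Z,y).$$

*Proof.* Take $\kappa=\min\{\kappa_0/(8q^2),\ \beta\gamma/q^2\}$.

A convex combination of stored points that represents $(Z,y)$ can give positive weight only to points on $Z$. By Lemma 4, its value exceeds $V^*(Z,y)$ by at least
$$\sum_iw_i\big(e(t_i)+\kappa_0|y-x(t_i)|^2\big).\tag{1}$$

*Hull.* Apply (1) to the optimal combination, and choose the token with the smallest bracket.

*Sawtooth.* The optimal combination gives some weight $c$ to a token $t$ on $Z$ and the rest to corners. (If $c=0$, let $t$ be any token on $Z$.) Then $|y-x(t)|\le1-c$. Since $y$ is central, (1) gives
$$\operatorname{gap}(Z,y)\ge c\,e(t)+2\kappa(1-c).$$
If $e(t)\le\kappa$, this is at least $e(t)+\kappa(1-c)$, and $t$ works. Otherwise the gap is at least $\kappa$, and any corner token on $Z$ works.

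*Vectors.* Take a best stored vector at $(Z,y)$. If it is initial, the gap is at least $\kappa$ by Lemma 4, so its token works. Otherwise $x(t)$ minimizes a strongly convex function over the convex set $\Delta$. That function's value at $y$ is the gap, and it is at least $e(t)+\kappa_0|y-x(t)|^2$. ∎

### 6.2 TRACING A TOKEN BACKWARD

Let $t$ be a central token on block $Z$. Define its *successor belief* $(Z',y)$ by taking one step within a round:

- From a test block, go to the next block, with $y=x(t)$.
- From a word shorter than $m$, append a uniformly random letter, with $y=x(t)$.
- From a word $j$ of length $m$, go to $Z_1$, with $y=f_j(x(t))$.

In each case $y$ is central. With gaps measured just before the update that created $t$, we have
$$e(t)\ge\gamma_Z\,E\operatorname{gap}(Z',y).$$
To see this, write $b=(Z,x(t))$. For an upper update, the stored value is at least the average of $Q^{\bar V}(b,a)$ over all actions. For a lower update with action $a$, we have $\alpha'\cdot b\le Q^{\underline V}(b,a)$, and letters do not involve the action. In both cases, compare with $V^*(b)=Q^{V^*}(b,a)$, which holds for every $a$, and drop the nonnegative gap in the quiz.

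For each possible successor belief, fix a token $t'$ supplied by Lemma 7 at that moment, and call it a *parent* of $t$. Then
$$e(t)\ge\gamma_Z\,E\big[e(t')+\kappa|y-x(t')|^p\big].\tag{2}$$

An *interval* is a set of consecutive updates. A token is *born in* an interval $I$ if one of those updates created it. A parent of such a token is either born in $I$ or was stored just before the first update of $I$. We call tokens stored at that moment *old*. An element that is deleted and later recomputed counts as a new element.

**Lemma 8.** *Let $0<\rho\le1/(2q)$. Let $t$ be a token on $Z_1$ that is born in $I$, lies within $\rho/2$ of $\mathcal C$, and has error at most $e$, where $e>0$. Put*
$$e'=4\beta^{-\ell}e,\qquad r=n\ell(e'/\kappa)^{1/p},$$
*and suppose $r<\rho/2$. Then for at least three quarters of the words $w\in J^\ell$, one of the following holds.*

*(a) Some token on $Z_1$, born in $I$ and of error at most $e'$, lies within $r$ of $f_w(x(t))$.*

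*(b) Some old central token lies within $r$ of $f_{w_1\cdots w_i}(x(t))$, for some $0\le i\le\ell$.*

*Proof.* Draw $w$ uniformly. Starting from $t$, follow parents for $n\ell$ steps, using the letters of $w$. Stop early on reaching a token that is old or non-central. Let $t^*$ be the last token, and let $\delta_1,\delta_2,\dots$ be the distances $|y-x(t')|$ along the walk.

Apply (2) at each step taken. Every accumulated product of the factors $\gamma_Z$ is at least $\beta^\ell$, so
$$E\Big[e(t^*)+\kappa\sum_i\delta_i^p\Big]\le\beta^{-\ell}e.$$
By Markov's inequality, the bracket is at most $e'$ with probability at least $3/4$.

In that event $\sum_i\delta_i\le r$. The maps $f_j$ do not increase distances, so each token on the walk is within $r$ of the corresponding point $f_{w_1\cdots w_i}(x(t))$. All these tokens are therefore within $\rho$ of $\mathcal C$, and so they are central. If $t^*$ is old, (b) holds. Otherwise the walk was completed, and (a) holds. ∎

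### 6.3 PROOF OF THEOREM 1

**The instance.** We may assume $\eta\le1$. Put
$$\theta=\frac{\eta}{5h+3},\qquad k=\Big\lceil\frac{4(d+1)^2}{\theta^2}\Big\rceil,\qquad q=k+1.$$
The quantity $h'=\ln B/\ln(1/\beta)$ is at most $h$ and tends to $h$ as $m\to\infty$. Choose $m$ so large that
$$h'\ge(1-\theta)h,\qquad(2kq^d)^{(d+1)/\theta}\le B^{\theta/4}.$$
Choose the $u_j$ by Lemma 5. This fixes the POMDP. Below, implied constants and the meaning of "small $\epsilon$" depend only on these fixed choices.

**The scales.** Consider a run that reaches the goal. Lemma 7 shows that the initial gap at $b_0$ is at least $\kappa q^{-p}$, so $U\ge1$ for small $\epsilon$. Put
$$\lambda=\log_B(1/\epsilon),\qquad D=\lambda-\frac pd\log_BM.$$
We must show that $\log_BU\ge hD-\eta\lambda$. This is immediate if $D<0$, so assume $0\le D\le\lambda$.

Let $M'$ be $M$ times the number of blocks. At most $M'$ tokens are ever stored at once. Define
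$$\ell=\lceil\theta\lambda\rceil,\quad K=4(\ell+1)M',\quad\ell_0=\lceil\log_BK\rceil+\ell,\quad\rho=B^{-\ell_0/d},\quad G=\lceil B^{(1-\theta)\ell}\rceil .$$
Since $\log_BM\le d\lambda$, for small $\epsilon$ we have $\ell_0\le(d+1)\lambda\le(d+1)\ell/\theta$. The choices of $k$ and $m$ then give
$$\rho^{-(d+1)/k}\le B^{\theta\ell/4},\qquad(2kq^d)^{\ell_0}\le B^{\theta\ell/4}.$$
The second inequality also gives $\rho\le q^{-\ell_0}/16$ for small $\epsilon$.

We will use Lemma 6 in two ways: with $|X|=1$ and length $\ell_0$, and with $|X|=K$ and length $\ell$. In both, the number of pairs $(x,w)$ lies between $KB^\ell$ and $\rho^{-d}$. So in both, for small $\epsilon$, the lemma supplies a $2\rho$-separated set of size at least
$$c'_d\,KB^{(1-\theta/2)\ell}\ge KG.\tag{3}$$

Next define
$$e_i=4^{i+1}\beta^{-\ell_0-i\ell}\epsilon,\qquad e^*=\kappa\Big(\frac{\rho q^{-\ell}}{2n\ell_0}\Big)^p .$$
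If Lemma 8 is applied with either length and with $e'<e^*$, then its radius satisfies $r<\rho q^{-\ell}/2$.

An *$i$-batch* in an interval is a set of $K$ tokens on $Z_1$, all born in that interval. Their errors must be at most $e_i$, and their positions must be $\rho$-separated and within $\rho/2$ of $\mathcal C$.

**Claim A.** *If $e_0<e^*$, the whole run contains a $0$-batch.*

At the end of the run, Lemma 7 gives a token on $Z_1$ with error at most $\epsilon$, within $(\epsilon/\kappa)^{1/p}<\rho/2$ of $x_0$. It is central, so it was born in the run. Apply Lemma 8 with length $\ell_0$. No initial token is central, so (a) holds for at least three quarters of the words.

By (3), we can choose $K$ of these words with $2\rho$-separated endpoints. Their tokens lie within $r<\rho/2$ of the endpoints, and so they form a $0$-batch.

**Claim B.** *If $e_{i+1}<e^*$, every interval containing an $i$-batch has $G$ disjoint subintervals that each contain an $(i+1)$-batch.*

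Let $X$ be the set of positions in the batch. Apply Lemma 8 with length $\ell$ to each of its tokens.

Fix $w$, a prefix of $w$, and an old token. The images of $X$ under that prefix are $\rho q^{-\ell}$-separated, so at most one of them is within $r$ of the old token. Hence (b) holds for at most a fraction $(\ell+1)M'/K=1/4$ of the pairs $(x,w)$. It follows that (a) holds for at least half of them.

By (3), the interval contains the births of $KG$ tokens on $Z_1$ that are $\rho$-separated, lie within $\rho/2$ of $\mathcal C$, and have errors at most $e_{i+1}$. These tokens come from distinct updates. Sort them by time of birth and cut the list into $G$ groups of $K$. The time spans of the groups are the required subintervals.

**Counting.** Let $N\ge0$ be the least integer with $e_N\ge e^*$. Since $e_i\ge B^{i\ell/h'-\lambda}$ and $e^*\le1$, we have $N\le\lceil h/\theta\rceil$. We claim that
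$$U\ge KG^{N-1}.$$
For $N\ge1$, Claims A and B give $G^{N-1}$ disjoint intervals with at least $K$ updates each. For $N=0$, the bound $M\le U+|\mathcal S|+|\mathcal A|$ gives $K=O(\lambda U)$, so $K\le GU$ for small $\epsilon$.

Put $\nu=\ell_0+N\ell$. Using $K\ge B^{\ell_0-\ell-1}$ and $B^{(1-\theta)\ell}\le G\le B^\ell$, we obtain
$$\log_BU\ge(1-\theta)\nu-2\ell-1.$$
Now take logarithms in $e_N\ge e^*$. We have $\ell_0=\log_BM+\ell+O(\log\lambda)$, $q\le B$ and $p\le2\le d$. Therefore
$$\frac{\nu}{h'}\ \ge\ \lambda-\frac pd\ell_0-p\ell-O(\log\lambda)\ \ge\ D-3\theta\lambda-O(\log\lambda).$$
Combining the last two displays,
$$\begin{aligned}\log_BU&\ge(1-\theta)^2hD-(3h+2)\theta\lambda-O(\log\lambda)\\&\ge hD-(5h+2)\theta\lambda-O(\log\lambda).\end{aligned}$$
For small $\epsilon$ this is at least $hD-\eta\lambda$. ∎

## 7 A MATCHING SCHEDULE

Algorithm 1 proves Theorem 2.

> **Algorithm 1** TableThenTree$(\delta,\epsilon)$.
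>
> 1. Build a table of vectors with error $O(\delta)$.
> 2. In the hull and sawtooth cases, build a table of points with error $O(\delta)$.
> 3. Keep the tables fixed. Search depth-first from $b_0$ to depth $\log_\gamma(\epsilon/\delta)+O(1)$. After updating at a node, delete the elements created at its children.

Call a face of the belief simplex *relevant* if it is spanned by the support of a reachable belief. There are finitely many relevant faces, each of dimension at most $d$, and their union is closed under $\tau$. Table errors are measured in the supremum norm on this union.

Put $L=\max|R|/(1-\gamma)$. All vector entries and point values below lie in $[-L,L]$. Both $V^*$ and $\underline V$ are $L$-Lipschitz in the 1-norm.

We use a standard device from convex approximation [Dudley, 1974, Bronshtein and Ivanov, 1975]. Given a face, restrict $\alpha$ to its coordinates and subtract their mean, obtaining $\alpha^\circ$. For $b,b'$ in the face,
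$$4(\alpha-\alpha')\cdot(b-b')\le\|(b+\alpha^\circ)-(b'+\alpha'^\circ)\|_2^2.\tag{4}$$
The points $b+\alpha^\circ$ lie in an affine space of dimension at most $d$.

### 7.1 THE VECTOR TABLE

Work in sweeps. Let $\psi=H\underline V$ at the start of a sweep. On each relevant face, begin an empty list of new vectors. While the maximum over the list is below $\psi(b)-\delta$ at some $b$ in the face, back up the old vectors at $b$ and add the result to the list. The new vector is at most $\psi$ everywhere and equals $\psi$ at $b$.

Suppose $(b',\alpha')$ precedes $(b,\alpha)$ in one list. Then $(\alpha-\alpha')\cdot b>\delta$ and $(\alpha-\alpha')\cdot b'\le0$. By (4), the bounded points $b+\alpha^\circ$ are more than $2\sqrt\delta$ apart in the Euclidean norm. So each list has length $O(\delta^{-d/2})$.

Delete the old vectors at the end of the sweep. An error of $\mathcal E$ becomes at most $\gamma\mathcal E+\delta$. After $O(\log(2/\delta))$ sweeps, the error is $O(\delta)$.

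### 7.2 THE POINT TABLE

We first choose $O(\delta^{-d/p})$ beliefs such that interpolating $V^*$ from them has error $O(\delta)$.

*Sawtooth.* For each belief $b$ in a relevant face, round every coordinate down to a multiple of $\delta/(2d+2)$, and normalize to obtain $b'$. There are $O(\delta^{-d})$ possible results. Since $b\ge(1-\delta/2)b'$, the sawtooth formula gives $b'$ a weight of at least $1-\delta/2$. Also $\|b-b'\|_1\le\delta$. The interpolation error is therefore $O(\delta)$.

*Hull.* Fix a relevant face, and now let $\psi$ be the finished lower bound from section 7.1. Consider all pairs $(b,\alpha)$ in which $\alpha$ is any real vector and $b$ maximizes $\alpha\cdot b-\psi(b)$ over the face. Group the pairs by the support of $b$, and form $\alpha^\circ$ on that support.

Mass can be moved in either direction between two states in the support. Optimality then implies that their entries in $\alpha$ differ by at most $2L$. So the points $b+\alpha^\circ$ are bounded. Cover them by $O(\delta^{-d/2})$ cells of Euclidean diameter $2\sqrt\delta$. Keep the belief of one pair from each nonempty cell, together with the corners of the face.

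Let $(b',\alpha')$ be the pair kept from the cell of $(b,\alpha)$. Optimality of $b'$ and (4) give
$$[\alpha\cdot b-\psi(b)]-[\alpha\cdot b'-\psi(b')]\le(\alpha-\alpha')\cdot(b-b')\le\delta.$$
Thus any linear function that is at most $\psi$ on the kept beliefs is at most $\psi+\delta$ on the whole face. By linear programming duality, hull interpolation of $\psi$ has error at most $\delta$. Since $\psi$ is within $O(\delta)$ of $V^*$, hull interpolation of $V^*$ has error $O(\delta)$.

In either case, sweep over the chosen beliefs, storing $(b,H\bar V(b))$ at each. At the end of a sweep, delete the points of the previous sweep. An error of $\mathcal E$ becomes at most $\gamma\mathcal E+O(\delta)$, so $O(\log(2/\delta))$ sweeps suffice.

### 7.3 THE TREE

Let $\mathcal E=O(\delta)$ bound the table errors. By induction, after a node with $i$ levels below it has been updated, the bounds being computed are within $\gamma^i\mathcal E$ of $V^*$ at that node. This remains true as long as its elements are stored.

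Choose the least depth $i\ge0$ with $2\gamma^i\mathcal E\le\epsilon$. The search holds $O(i+1)$ elements in addition to the tables.

In the hull and sawtooth cases, expand all actions and observations. In the vector case, expand one optimal action at each node and all of its observations. Either way there are $O(|\Lambda|^i)=O((\delta/\epsilon)^h)$ updates. This proves Theorem 2. ∎

Two qualifications apply. The vector schedule must be told optimal actions, as the model permits; the other two schedules need no knowledge of $V^*$. Also, Theorem 2 certifies the value at $b_0$. Because it deletes undominated vectors, it makes no claim about the direct-control policy of the vectors that remain.

## 8 RELATED WORK

The closest work consists of upper bounds for point-based planning. [Smith and Simmons, 2004] count tree nodes, while [Pineau et al., 2003] bound the error by the spacing of a belief set. [Smith and Simmons, 2005] combine the two views by allowing wider spacing at deeper beliefs. They also replace the hull with the sawtooth bound, which SARSOP retains [Kurniawati et al., 2008]. [Poupart et al., 2011] return to linear programming to obtain tighter bounds. [Hsu et al., 2007] bound planning time by the covering number of the reachable beliefs, and prove NP-hardness when only the optimally reachable beliefs have a small cover. To our knowledge, no earlier analysis gives a lower bound on the recomputation caused by a memory limit in point-based POMDP planning.

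A second group of results gives lower bounds without a memory limit. [Zhang and Sun, 2022] show that dual dynamic programming on convex problems can need a number of iterations whose exponent is about half the dimension. [Belomestny, 2026] determines, up to constant factors in the exponent, the number of simulator calls needed to evaluate one state of a continuous MDP with Lipschitz rewards and nonexpansive transitions. The algorithm there combines tables with lookahead. Tree search above precomputed bounds is also standard in online POMDP planning [Ross et al., 2008]. The idea of Algorithm 1 is therefore not new; our contribution is to show that its exponent is optimal.

Our division of a run into nested intervals comes from time–space trade-offs for pebble games [Paul and Tarjan, 1978, Lengauer and Tarjan, 1982] and for resolution [Beame et al., 2012]. Here there is no fixed graph to pebble. The planner chooses its own beliefs, interpolates between them, and may distribute error unevenly. Obtaining the exact exponent also requires nearly lossless expansion at every small scale from one finite set of maps.

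Two further ideas are borrowed. Lemma 5 adapts the moment method that [Salem, 1951] used for random singular measures. The quiz is a quadratic scoring rule [Brier, 1950] evaluated one binary digit at a time, and a related expansion of the square appears in [Yarotsky, 2017].

Finally, [Marsden et al., 2022] prove memory–query trade-offs for convex optimization in an oracle model. [Kutay et al., 2026] study the memory of a POMDP controller during execution, whereas we study the memory of the planner.

## 9 CONCLUSION

For runs made of local updates and pruning, with $\gamma\ge1/2$ and $d,|\mathcal A|,|\mathcal O|\ge2$, we have determined the worst-case trade-off between updates and memory as $\epsilon\to0$. Storing $M$ elements saves about $(p/d)\log_{1/\gamma}M$ levels of the search tree, until the cost of creating those elements dominates. No exploration heuristic or pruning rule improves the resulting exponent.

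Several questions remain. Our hard instance has real transition probabilities chosen by a probabilistic argument, and we do not know an explicit rational instance that works for all $\epsilon$. Its number of states grows as $\eta\to0$, so the best exponent for a prescribed $|\mathcal S|$ is open. The quiz requires $d\ge2$ and $\gamma\ge1/2$, and the trade-off may be different outside that range.
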